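# Optimal Mass Matrix Conditioning of Local Hermitian Nullspace Free Methods for the Maxwell Eigenvalue Problem with Fourteen Bravais Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nullspace free method for three dimensional photonic crystals removes the zero eigenvalues of Yee's scheme, but it replaces sparse matrices by a dense one. We determine the cost, in the conditioning of the mass matrix, of keeping the matrices sparse. We consider Hermitian definite pencils given by stencils of bounded width, independent of the wave vector $\mathbf k$, in which exactly two bands tend to zero at $\mathbf k=0$. Suppose the stencils are differentiable in the permittivity and give the correct long waves in homogeneous media with diagonal permittivity. Then, for small mesh size $h$, the mass matrix in vacuum has condition number at least $c(h|\mathbf k|)^{-2}$, whatever the unknowns are. For real stencils we also exhibit one smooth crystal on the simple cubic lattice for which the same bound follows from matching its two lowest Yee bands up to $o(|\mathbf k|^3)$.

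The bound is attained. For all 14 Bravais lattices, all grids with bounded aspect ratio and at least two layers, and all $\mathbf k\ne0$ in the Brillouin zone, we construct a sparse positive definite pencil whose eigenvalues are exactly the positive Yee eigenvalues. Its mass matrix has condition number $O((h|\mathbf k|)^{-2})$.

## 1. Introduction

The bands of a photonic crystal with lattice translation vectors $\mathbf a_1,\mathbf a_2,\mathbf a_3$ and diagonal permittivity $\varepsilon$ are the positive eigenvalues of

$$\nabla\times\nabla\times\boldsymbol E=\lambda\varepsilon\boldsymbol E,\qquad \boldsymbol E(\mathbf x+\mathbf a_j)=e^{\imath2\pi\mathbf k\cdot\mathbf a_j}\boldsymbol E(\mathbf x).$$

Huang, Li, Li, Lin, Lin and Tian [1, 2], extending [3], discretize this problem for every Bravais lattice by Yee's scheme [4] in a cuboid working cell. With $n$ grid points they obtain the generalized eigenvalue problem (GEP)

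$$\mathcal AE=\lambda\mathcal BE,\qquad \mathcal A=\mathcal C^*\mathcal C,\qquad \mathcal C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},\tag{1}$$

where $\mathcal B$ is positive and diagonal. For $\mathbf k\neq0$, exactly $n$ of the $3n$ eigenvalues vanish. An explicit factorization $\mathcal A=\mathcal Q_r\Lambda_r\mathcal Q_r^*$ leads them to the nullspace free standard eigenvalue problem (NFSEP) for the matrix $\Lambda_r^{1/2}\mathcal Q_r^*\mathcal B^{-1}\mathcal Q_r\Lambda_r^{1/2}$ of order $2n$. Its mass matrix is the identity, but the matrix itself is dense and is applied by FFT. They also remark that every frequency-domain method has to face the nullspace. We ask whether the NFSEP can be made sparse, and in what sense this remark is a theorem.

The known alternatives each give something up. A divergence penalty [5] keeps sparsity, but turns the nullspace into nonphysical bands. The Jacobi–Davidson method of [6] uses a vector potential to keep its iterates away from the nullspace, which stays in the matrices. The tree-cotree gauge [7] removes the nullspace, but its eigenvalue formulation has dense matrices with large condition numbers [8]. Spanning trees also give sparse bases of divergence free fields [9, 10], and these are the closest precursors of our construction. Our basis uses no tree, and its Gram matrix is spectrally equivalent to three scalar Laplacians and an identity block.

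On the side of obstructions, the polarization of the two lowest bands is known to be singular at $\mathbf k=0$. For this reason auxiliary longitudinal bands are added in symmetry analyses and tight-binding models of photonic crystals [11, 12]. That argument concerns eigenvectors, and it leaves open a sparse model with other unknowns and the right eigenvalues. Our lower bounds use only eigenvalues. They are no-go results in the spirit of Nielsen and Ninomiya [13], with different proofs. We know of no earlier sharp condition number bound for this class of methods.

The results are arranged as follows.

- In Sec. 2 we define local pencils, which are Hermitian and come from $\mathbf k$-independent stencils of radius $R$. We measure $\mathbf k$ by the phase $\theta$ per grid step, so that $|\theta|$ is comparable to $h|\mathbf k|$.
- In Sec. 3 we treat nullspace free methods that are differentiable in $\varepsilon$ and have $R$ small relative to the cell. If such a method computes the long-wave birefringence of weakly anisotropic homogeneous media with relative error below $10\%$, its mass matrix in vacuum satisfies $\operatorname{cond}\mathcal M\ge2(R|\theta|)^{-2}$.
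- In Sec. 4 we obtain the same bound for real pencils that match the two lowest bands of one simple cubic crystal to third order. We also show that the smallest eigenvalue of their stiffness matrix vanishes to fourth order at $\mathbf k=0$.
- In Secs. 5 and 6 we construct a real local pencil of order $2n$ with exactly the positive eigenvalues of (1), and with $\operatorname{cond}\mathcal M\le C|\theta|^{-2}$ for bounded aspect ratio.
- In Sec. 7 we show that for translation invariant local bases of the range of $\mathcal C$, the optimal exponent in the worst direction of $\mathbf k$ is $4$ rather than $2$.
- Sec. 8 contains our conclusions.

We write $A^*$ and $A^\top$ for the conjugate transpose and the transpose, and $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue. Vector norms are Euclidean. The vectors $e_1,e_2,e_3$ are the standard basis of $\mathbb R^3$, and $\mathbf 1=e_1+e_2+e_3$. The matrix of $v\mapsto q\times v$ is $[q]$. For $\nu\in\mathbb R^3$ we put $\operatorname{osc}\nu=\max_j\nu_j-\min_j\nu_j$.

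## 2. Local pencils in the working cell

We first restate the setting of [1, Secs. 3–5]. The grid has $n=n_1n_2n_3$ points and spacings $\delta_1,\delta_2,\delta_3$. Put $h=\max\delta_\ell$, and call $r=h/\min\delta_\ell$ the aspect ratio. A grid function is a function on $\mathbb Z^3$ with

$$u(x+p_j)=e^{\imath2\pi\mathbf k\cdot\mathbf a_j}u(x),\qquad p_1=(n_1,0,0),\quad p_2=(m_1,n_2,0),\quad p_3=(m_2,m_3,n_3).\tag{2}$$

We allow arbitrary integers $m_1,m_2,m_3$, which covers all 14 lattices. Norms are taken over one period. With $D_\ell u(x)=u(x+e_\ell)-u(x)$, we have $C_\ell=D_\ell/\delta_\ell$.

Let $\mathbb P$ be the lattice generated by the $p_j$, and let $\mathbb P^\circ=\{\vartheta:\vartheta\cdot\mathbb P\subset2\pi\mathbb Z\}$, which contains $2\pi\mathbb Z^3$. The factors in (2) equal $e^{\imath\theta\cdot p_j}$ for a vector $\theta$ that is unique modulo $\mathbb P^\circ$. Let $\mathbb B\subset[-\pi,\pi]^3$ be the set of vectors that are shortest in their class, and put

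$$\rho=\max_{\theta\in\mathbb B}|\theta|,\qquad q=(\theta_1/\delta_1,\theta_2/\delta_2,\theta_3/\delta_3).$$

We use $\theta$ and $q$ interchangeably as variables. In [1] one has $\operatorname{diag}(\delta)p_j=\mathbf a_j+O(h)$. Hence, for a fixed lattice, bounded $r$ and small $h$, we have $\rho=O(h)$, and $|\theta|$ is comparable to $h|\mathbf k|$ in the first Brillouin zone.

The waves $e^{\imath\vartheta\cdot x}$, with $\vartheta\in\theta+\mathbb P^\circ$ taken modulo $2\pi\mathbb Z^3$, form an orthogonal basis. In this basis $D_\ell$ is multiplication by $d_\ell=e^{\imath\vartheta_\ell}-1$. For $\theta\in\mathbb B\setminus\{0\}$ it follows that

$$\frac4{\pi^2}|\theta|^2I\le\sum_\ell D_\ell^*D_\ell\le12I,\qquad \operatorname{range}\mathcal C=\Big\{H:\sum_\ell C_\ell H_\ell=0\Big\},\tag{3}$$

and that this range has dimension $2n$. If each component of a plane wave with wave vector $q$ is sampled at its own staggered points, then $\mathcal C$ acts on the amplitude as $\imath[s(q)]$, where

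$$s_\ell(q)=(2/\delta_\ell)\sin(\delta_\ell q_\ell/2).\tag{4}$$

**Definition 1.** Attach finitely many unknowns to each point of $\mathbb Z^3$ in a $\mathbb P$-periodic way. A *local matrix of radius $R$* acts on $\mathbb P$-periodic vectors by

$$(\mathcal M(\theta)u)(x)=\sum_{|y-x|\le R}M(x,y)e^{\imath\theta\cdot(y-x)}u(y),$$

where the blocks $M(x,y)$ are independent of $\theta$ and satisfy $M(x+p,y+p)=M(x,y)$ for $p\in\mathbb P$. It is *real* if all blocks are real.

Up to the unitary factor $e^{\imath\theta\cdot x}$, this is a fixed stencil with the boundary condition (2). The matrices in (1) are real and local.

**Definition 2.** A *local pencil* is a pair $(\mathcal K,\mathcal M)$ of Hermitian local matrices with $\mathcal M(\theta)>0$ for $\theta\notin\mathbb P^\circ$. We denote its eigenvalues by $\hat\lambda_1\le\hat\lambda_2\le\cdots$. It is *nullspace free* if, as $\theta\to0$,

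$$\hat\lambda_1,\hat\lambda_2\to0,\qquad\liminf\hat\lambda_3>0.$$

The last condition excludes both a nullspace and a spurious third band starting from zero. It is void for a pencil of order two.

**Lemma 1.** *If a local pencil has $R\rho\le1$ and $\mathcal M(0)$ is singular, then*

$$\operatorname{cond}\mathcal M(\theta)\ge\frac2{R^2|\theta|^2}\qquad\text{for all }\theta\in\mathbb B\setminus\{0\}.\tag{5}$$

*Proof.* Shifting $\theta$ by an element of $\mathbb P^\circ$ is a unitary similarity, so $\beta=\max_\theta\|\mathcal M(\theta)\|$ exists. For unit vectors $v,\omega$ and any $\theta_0$, let $g(t)=v^*\mathcal M(\theta_0+t\omega)v$. This is an exponential sum with frequencies in $[-R,R]$, and $|g-\beta/2|\le\beta/2$.

Bernstein's inequality [14, Ch. 11] states that such a sum $f$ satisfies $\sup|f'|\le R\sup|f|$ on $\mathbb R$. Hence $|g'|\le R\beta/2$ and $|g''|\le R^2\beta/2$.

Every $\theta$ lies within distance $\rho$ of a maximizer of the norm. The bound on $g'$ therefore gives $\|\mathcal M(\theta)\|\ge\beta/2$. Now take $\theta_0=0$, $v\in\ker\mathcal M(0)$ and $\omega=\theta/|\theta|$. Since $g\ge0$ and $g(0)=0$, we have $g'(0)=0$. Thus $\lambda_{\min}(\mathcal M(\theta))\le g(|\theta|)\le R^2\beta|\theta|^2/4$. □

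The next lemma is the standard reduction to an eigenvalue cluster [15].

**Lemma 2.** *Let a local pencil be nullspace free, with $\mathcal M(0)$ nonsingular. Then, for small $q$ and all nearby Hermitian stencils,*

$$\hat\lambda_2-\hat\lambda_1=|F|,$$

*where $F=(F_1,F_2,F_3)\in\mathbb R^3$ is real analytic jointly in $q$ and the stencil coefficients. If the pencil is real, then for this pencil $F_1,F_2$ can be taken even in $q$ and $F_3$ odd.*

*Proof.* By continuity $\mathcal M(0)>0$, so $S=\mathcal M^{-1/2}\mathcal K\mathcal M^{-1/2}$ is analytic. At the base point it has a double eigenvalue $0$, and its other eigenvalues are positive. Let the two columns of $W_0$ be an orthonormal basis of its kernel. The spectral projector $\Pi$ of the two lowest eigenvalues is analytic. Put

$$W=\Pi W_0(W_0^*\Pi W_0)^{-1/2},\qquad T=W^*SW.$$

The $2\times2$ Hermitian matrix $T$ has eigenvalues $\hat\lambda_1,\hat\lambda_2$, so we may take $F=(T_{11}-T_{22},\,2\operatorname{Re}T_{12},\,2\operatorname{Im}T_{12})$. For a real pencil $S(-q)=\overline{S(q)}$. Choosing $W_0$ real gives $T(-q)=\overline{T(q)}$, which implies the parities. □

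We will also use the following *inertia rule*, a consequence of Sylvester's law. Suppose $\mathcal M>0$, and eliminate a positive definite diagonal block of $\mathcal K-\lambda\mathcal M$. The Schur complement has as many negative eigenvalues as the pencil has eigenvalues below $\lambda$, and its nullity is the multiplicity of $\lambda$. In particular, its $j$-th smallest eigenvalue vanishes at $\lambda=\hat\lambda_j$.

## 3. Lower bound for consistent methods

Consider the homogeneous medium $\varepsilon=\operatorname{diag}(\eta)^{-1}$. Its eigenvalues $\lambda_-(q,\eta)\le\lambda_+(q,\eta)$ at wave vector $q$ are those of $[q]^\top\operatorname{diag}(\eta)[q]$ on the plane $q^\perp$. This formula defines

$$\operatorname{gap}(q,\nu)=\lambda_+(q,\nu)-\lambda_-(q,\nu)$$

for every $\nu\in\mathbb R^3$. The maximum of the gap over $|q|=1$ is $\operatorname{osc}\nu$. Since $[q]^\top[q]=|q|^2I$ on $q^\perp$,

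$$\operatorname{gap}(q,\mathbf 1+t\nu)=t\operatorname{gap}(q,\nu)\qquad(t\ge0).\tag{6}$$

If $q_3=0$, the two eigenvalues are

$$\nu_1q_2^2+\nu_2q_1^2\qquad\text{and}\qquad\nu_3(q_1^2+q_2^2).\tag{7}$$

Analogous formulas hold in the other coordinate planes.

**Lemma 3.** *Let the vector-valued polynomial $f(q,\nu)$ be a quadratic form in $q$ and linear in $\nu$. If*

$$\big|\,|f(q,\nu)|-\operatorname{gap}(q,\nu)\big|\le\tau|q|^2\operatorname{osc}\nu\qquad\text{for all }q\ne0\text{ and all }\nu,\tag{8}$$

*then $\tau\ge1/10$.*

*Proof.* Write $f_{ij}=f(e_i,e_j)$. For $i\neq j$ define

$$o_{ij}=\tfrac12f(e_i+e_j,e_i-e_j)+\tfrac12f(e_i-e_j,e_i-e_j)=f_{ii}-f_{ij}+f_{ji}-f_{jj},$$

where the second equality is the parallelogram law in $q$. Define also

$$u_i=f(e_i,3e_i-\mathbf 1)=2f_{ii}-\sum_{j\ne i}f_{ij}.$$

By (7), the gap vanishes at $(e_i\pm e_j,e_i-e_j)$ and at $(e_i,3e_i-\mathbf 1)$. So (8) gives $|o_{ij}|\le4\tau$ and $|u_i|\le3\tau$. Adding the displayed expressions, we find

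$$o_{12}+o_{31}-o_{23}+u_2-u_3=f_{13}-f_{12}=f(e_1,e_3-e_2).$$

The gap at $(e_1,e_3-e_2)$ equals $2$, so the right side has norm at least $2-2\tau$. The left side has norm at most $18\tau$. □

In physical terms, a polynomial model that vanishes on the true optic axes cannot be birefringent along the coordinate axes.

**Theorem 1.** *Fix a lattice and a grid. For each $\eta$ near $\mathbf 1$, let a local pencil be given, with unknowns and radius $R$ independent of $\eta$. Assume that:*

1. *the stencil coefficients are differentiable in $\eta$ at $\eta=\mathbf 1$;*
2. *the pencil for $\eta=\mathbf 1$ is nullspace free;*
3. *for some $\tau<1/10$ and every $\eta$ near $\mathbf 1$,*

$$\limsup_{q\to0}\frac{|\hat\lambda_2-\hat\lambda_1-\operatorname{gap}(q,\eta)|}{|q|^2}\le\tau\operatorname{osc}\eta.$$

*Then for $\eta=\mathbf 1$ the matrix $\mathcal M(0)$ is singular. If also $R\rho\le1$, then (5) holds for $\eta=\mathbf 1$.*

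*Proof.* Suppose $\mathcal M(0)$ is nonsingular, and take $F$ from Lemma 2. By assumption 3, $|F|=O(|q|^2)$ for each $\eta$ near $\mathbf 1$. So the Taylor series of $F$ in $q$ has no constant or linear term. Its quadratic term $Q(q,\eta)$ satisfies

$$\big|\,|Q(q,\eta)|-\operatorname{gap}(q,\eta)\big|\le\tau|q|^2\operatorname{osc}\eta.\tag{9}$$

In particular $Q(q,\mathbf 1)=0$.

The coefficients of $Q$ are analytic in the stencil coefficients, so by assumption 1 they are differentiable at $\eta=\mathbf 1$. Hence

$$f(q,\nu)=\lim_{t\downarrow0}Q(q,\mathbf 1+t\nu)/t$$

exists, and is quadratic in $q$ and linear in $\nu$. By (6) and (9) it satisfies (8), which contradicts Lemma 3. The last assertion follows from Lemma 1. □

Assumption 3 holds with $\tau=0$ for every method that is *consistent*, meaning that $\hat\lambda_1=\lambda_-+o(|q|^2)$ and $\hat\lambda_2=\lambda_++o(|q|^2)$. By (4), the two lowest positive Yee eigenvalues are $\lambda_\pm(s(q),\eta)$ for small $q$, and $s(q)=q+O(|q|^3)$. So assumptions 2 and 3 hold whenever the eigenvalues of the pencil are the positive eigenvalues of (1).

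For a method whose input is the matrix $\mathcal B$, restricting to isotropic crystals does not avoid the theorem. Yee's scheme samples the three components at different points, so every positive diagonal $\mathcal B$ comes from some scalar permittivity.

Neither locality nor assumption 2 can be dropped. The NFSEP has identity mass matrix but is not local, and (1) has a diagonal mass matrix but is not nullspace free.

## 4. Lower bounds for a single crystal

Theorem 1 does not cover a stencil designed separately for each crystal. For real stencils, we now show that one optically active crystal already forces (5).

Take the simple cubic lattice with cell $[0,2\pi)^3$, with $n_1=n_2=n_3=N$ and $h=2\pi/N$. Let

$$\phi(x,y,z)=\sin x\sin y\sin2z+\cos x\cos2y\cos z,$$

$$\varepsilon^{-1}=I+\alpha\operatorname{diag}(\phi_1,\phi_2,\phi_3),\qquad(\phi_1,\phi_2,\phi_3)=\big(\phi(x,y,z),\phi(y,z,x),\phi(z,x,y)\big).\tag{10}$$

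A band splitting of order $|q|^3$ is the classical effect of optical activity [16]. We need to verify that it occurs in the discrete problem.

**Lemma 4.** *There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $N\ge5$, the two lowest positive eigenvalues of (1) for the crystal (10) satisfy*

$$\lambda_{1,2}=\sigma|q|^2\mp|\gamma||q|^3+O(|q|^4)\qquad(q\to0),$$

*with constants $\sigma>0$ and $\gamma\ne0$ that depend on $\alpha$ and $N$.*

*Proof.* Write $\mathcal B^{-1}=I+\alpha\Phi$, where $\|\Phi\|\le2$, and assume $\alpha\le1/4$. Use the staggered plane waves with wave vectors $q+G$. Here $G$ runs through representatives of $\mathbb Z^3/N\mathbb Z^3$ that include all vectors with $|G_\ell|\le2$.

In this basis $\Phi$ is independent of $q$. Moreover $\mathcal A=|s|^2P$, where $s=s(q+G)$ and $P=I-ss^\top/|s|^2$ in each block. The positive eigenvalues of (1) are therefore those of the pencil

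$$\big(P(I+\alpha\Phi)P,\ |s|^{-2}\big)$$

on the range of $P$. By the min-max principle, the two lowest lie between $\frac12|s(q)|^2$ and $\frac32|s(q)|^2$ for small $q$.

Let the index $0$ denote the block $G=0$, and let $+$ denote all other blocks. We have $\Phi_{00}=0$. Eliminating the $+$ block leaves the compression of $\Sigma(q,\lambda)-\lambda|s(q)|^{-2}I$ to $s(q)^\perp$, where

$$\Sigma(q,\lambda)=I_3-\alpha^2\Phi_{0+}P_+\big(I+\alpha P_+\Phi_{++}P_+-\lambda|s_+|^{-2}\big)^{-1}P_+\Phi_{+0}.$$

This matrix is Hermitian and analytic near $(0,0)$.

The stencils are real, so $\Sigma(-q,\lambda)=\overline{\Sigma(q,\lambda)}$. Hence the term of $\Sigma(q,0)$ that is linear in $q$ equals $\imath[\Gamma q]$ for a real matrix $\Gamma$.

The grid and the tensor (10) are invariant under the group generated by the half-turns about the axes and the cyclic permutation of the axes. For $O$ in this group, $\Sigma(Oq,\lambda)=O\Sigma(q,\lambda)O^\top$. So $\Sigma(0,0)$ and $\Gamma$ commute with the group, and both are therefore scalar:

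$$\Sigma(q,\lambda)=\sigma I+\imath\gamma[q]+O(|q|^2+|\lambda|).$$

The eigenvalues of $\imath[q]$ on $q^\perp$ are $\pm|q|$. The inertia rule now gives the stated expansion, with $\sigma\ge1/2$.

It remains to bound $|\gamma|=|\partial_{q_3}\Sigma_{12}(0,0)|$ from below. For $G\ne0$ we have $|s(G)|\ge2/\pi$, so $\|\partial_{q_3}P_+\|$ at $q=0$ is bounded independently of $N$. Consequently, uniformly in $N$,

$$\partial_{q_3}\Sigma_{12}(0,0)=-\alpha^2\sum_G\overline{\hat\phi_1(G)}\hat\phi_2(G)\,\frac{2s_1s_2s_3\cos(hG_3/2)}{|s|^4}+O(\alpha^3),$$

where $s=s(G)$ and the hats denote Fourier coefficients.

The only frequencies common to $\phi_1$ and $\phi_2$ are the eight vectors $(\pm1,\pm1,\pm2)$. At these, $\hat\phi_1=\imath\operatorname{sgn}(G_1G_2G_3)/8$ and $\hat\phi_2=1/8$. The eight terms are equal, so

$$|\gamma|=\alpha^2\frac{s_1s_2s_3\cos h}{4|s|^4}+O(\alpha^3),\qquad s=s((1,1,2)).$$

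For $N\ge5$ we have $\cos h\ge\cos(2\pi/5)>0$ and $2/\pi\le s_\ell\le2$. So the coefficient of $\alpha^2$ is bounded below by a positive absolute constant, and $\alpha_0$ exists. □

**Theorem 2.** *Let $\alpha$, $N$ and $\lambda_1,\lambda_2$ be as in Lemma 4. Suppose a real nullspace free local pencil satisfies $\hat\lambda_j=\lambda_j+o(|q|^3)$ for $j=1,2$. Then:*

*(a) $\mathcal M(0)$ is singular, and (5) holds if $R\rho\le1$.*

*(b) Along every line $q=t\omega$ we have $\lambda_{\min}(\mathcal K)=O(t^4)$. The constant may depend on $\omega$, the grid and the pencil.*

*Proof.* (a) Suppose $\mathcal M(0)$ is nonsingular. Lemmas 2 and 4 give $|F|=2|\gamma||q|^3+o(|q|^3)$, so the Taylor series of $F$ starts with cubic terms. The even components have no such terms. Thus the cubic part $g$ of $F_3$ satisfies $g^2=4\gamma^2|q|^6$. This is impossible, because an odd continuous real function vanishes somewhere on the unit sphere. Lemma 1 then gives (5).

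(b) For small $q\neq0$ we have $\hat\lambda_1>0$, so $\mathcal K\ge0$ near $q=0$. Let $\Psi(q,\lambda)$ be the Schur complement of $\mathcal K-\lambda\mathcal M$ onto $\ker\mathcal K(0)$, written in a real basis. It is analytic near $(0,0)$, and $\Psi(-q,\lambda)=\overline{\Psi(q,\lambda)}$. Since $\Psi(q,0)\ge0$ and $\Psi(0,0)=0$, it has no term linear in $q$. Hence

$$t^{-2}\Psi(t\omega,t^2\mu)=a(\omega)-\mu b+O(t).\tag{11}$$

Here $a(\omega)$ and $b$ are real and positive semidefinite, and all Taylor coefficients in $t$ are polynomials in $(\omega,\mu)$.

We claim that $a(\omega)$ is singular for every $\omega$. Otherwise $a(\omega)>0$ on a nonempty open subset of $\mathbb R^3$. For such $\omega$ and large fixed $\mu$, the matrix $a(\omega)-\mu b$ is nonsingular and has $\operatorname{rank}b$ negative eigenvalues. Exactly two eigenvalues of the pencil lie below $t^2\mu$ for small $t$. The inertia rule gives $\operatorname{rank}b=2$.

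After a constant real congruence we may assume $b=I_2\oplus0$. The second diagonal block of (11) is then positive definite for small $t$. Eliminating it leaves a $2\times2$ Hermitian matrix that is conjugated when $t$ changes sign. It therefore has the form

$$a'(\omega)-\mu I_2+\imath t\,g(\omega,\mu)\begin{bmatrix}0&1\\-1&0\end{bmatrix}+O(t^2),$$

where $g$ is a real rational function, polynomial in $\mu$.

By the inertia rule, the $j$-th eigenvalue of this matrix vanishes at $\mu=\hat\lambda_j/t^2$, for $j=1,2$. Letting $t\downarrow0$ gives $a'(\omega)=\sigma|\omega|^2I_2$. The terms of order $t$ then give

$$g(\omega,\sigma|\omega|^2)^2=\gamma^2|\omega|^6$$

on an open set. This would make the irreducible polynomial $\omega_1^2+\omega_2^2+\omega_3^2$ the square of a rational function, which is impossible. The claim follows.

Finally take $0\ne v\in\ker a(\omega)$. The analytic function $v^*\Psi(t\omega,0)v$ is $O(t^3)$ and is nonnegative for both signs of $t$. So it is $O(t^4)$. It equals $w^*\mathcal Kw$ for a vector $w$ whose component in $\ker\mathcal K(0)$ is $v$, and (b) follows. □

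## 5. A sparse basis of the range space of $\mathcal C$

We return to an arbitrary lattice and assume $n_3\ge2$. A vector potential has one component too many, because its divergence does not affect its curl. We place the potential on a coarser grid and let its divergence prescribe one of the field values that the coarse grid does not see.

Put $H_\ell=\delta_\ell U_\ell$. By (3), $H$ lies in the range of $\mathcal C$ exactly when $\sum_\ell D_\ell U_\ell=0$. We call such a field $U$ divergence free.

**Part I. Merging layers.** Let $n_3'=\lfloor n_3/2\rfloor$ and $n'=n_1n_2n_3'$. Define $z_j=2j$ for $0\le j<n_3'$, and extend by $z_{j+n_3'}=z_j+n_3$. Slab $j$ consists of the layers $z_j\le z<z_{j+1}$, so it has two or three layers.

Coarse grid functions of $(x,y,j)$ satisfy (2) with $n_3$ replaced by $n_3'$ and with the same Bloch factors. We denote their difference operators by $D_\ell'$. Suppressing $x$ and $y$, we associate with $U$ the coarse field

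$$U'_\ell(j)=\sum_{z_j\le z<z_{j+1}}U_\ell(z)\quad(\ell=1,2),\qquad U'_3(j)=U_3(z_j).$$

Let $w\in\mathbb C^{2(n-n')}$ collect the values of $U_1$ and $U_2$ in the layers $z_j<z<z_{j+1}$.

**Lemma 5.** *The map $U\mapsto(U',w)$ is a bijection from the divergence free fields onto the pairs in which $U'$ is divergence free and $w$ is arbitrary. Moreover,*

$$\tfrac14\big(\|U'\|^2+\|w\|^2\big)\le\|U\|^2\le47\big(\|U'\|^2+\|w\|^2\big).$$

*Proof.* By telescoping, the coarse divergence of $U'$ is the sum of the divergences of $U$ over the slab. So $U'$ is divergence free when $U$ is.

Conversely, given $(U',w)$, the remaining values of $U$ are forced:

$$\begin{aligned}U_\ell(z_j)&=U_\ell'(j)-\sum_{z_j<z<z_{j+1}}U_\ell(z)\quad(\ell=1,2),\qquad U_3(z_j)=U_3'(j),\\U_3(z+1)&=U_3(z)-D_1U_1(z)-D_2U_2(z)\qquad(z_j\le z\le z_{j+1}-2).\end{aligned}\tag{12}$$

The divergence of this field vanishes in all layers of the slab but the last. In the last layer it equals the coarse divergence, which is zero. This proves bijectivity.

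The lower bound follows from the Cauchy–Schwarz inequality, since a slab has at most three layers. For the upper bound, let $m$ be the squared norm of the data $(U',w)$ in one slab. The components $U_1,U_2$ contribute at most $4m$.

For the third component, let $D_\perp=[D_1,D_2]$, so that $\|D_\perp\|^2\le8$. Write $U'_\perp=(U_1',U_2')$, and let $w^{(1)},w^{(2)}$ be the data in the second and third layers. The values of $U_3$ in the three layers are

$$U_3',\qquad U_3'-D_\perp(U'_\perp-w^{(1)}-w^{(2)}),\qquad U_3'-D_\perp(U_\perp'-w^{(2)}).$$

Their squared norms are at most $m$, $25m$ and $17m$. For a slab of two layers, omit $w^{(2)}$ and the third value. □

**Part II. The coarse potential.** Split $w=(w_0,w_1)$. Here $w_0(j)=U_1(z_j+1)$ is a coarse scalar function, and $w_1$ contains the other $2n-3n'$ values. For a coarse vector field $u\in\mathbb C^{3n'}$, set

$$U'=D'\times u,\qquad w_0=\sum_\ell D_\ell'^*u_\ell.\tag{13}$$

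The $D_\ell'$ commute, so $U'$ is divergence free. Recover $U$ from (12), and define

$$\mathcal Z(u,w_1)=(\delta_1U_1,\delta_2U_2,\delta_3U_3),\qquad\mathcal Z\in\mathbb C^{3n\times2n}.$$

Finally, put $L'=\sum_\ell D_\ell'^*D_\ell'$ and $\mathcal L=L'\oplus L'\oplus L'\oplus I_{2n-3n'}$.

**Theorem 3.** *For every lattice and every grid with $n_3\ge2$, the matrix $\mathcal Z$ is real and local, with radius bounded by an absolute constant. For $\theta\in\mathbb B\setminus\{0\}$, its columns form a basis of the range of $\mathcal C$, and*

$$\frac{h^2}{4r^2}\mathcal L\le\mathcal Z^*\mathcal Z\le47h^2\mathcal L,\qquad\frac{|\theta|^2}{30}I\le\mathcal L\le12I.\tag{14}$$

*Proof.* Attach $u(x,y,j)$ to the point $(x,y,z_j)$. Formulas (12) and (13) are then $\mathbb P$-periodic integer stencils of bounded radius. This gives the first assertion.

Apply Lagrange's identity $|d\times v|^2+|d^*v|^2=|d|^2|v|^2$ to each coarse Fourier mode. It yields the usual discrete Hodge identity

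$$\|U'\|^2+\|w_0\|^2=\sum_\ell u_\ell^*L'u_\ell.\tag{15}$$

Together with Lemma 5, this proves the first pair of inequalities in (14).

The bound $\mathcal L\le12I$ is clear. For the lower bound, extend a coarse scalar function $\psi$ to a fine function $\tilde\psi$ that is constant in $z$ within each slab. Then $\tilde\psi$ satisfies (2), and by (3),

$$3\,\psi^*L'\psi\ge\sum_\ell\|D_\ell\tilde\psi\|^2\ge\frac4{\pi^2}|\theta|^2\|\tilde\psi\|^2\ge\frac8{\pi^2}|\theta|^2\|\psi\|^2.$$

So $L'\ge\frac14|\theta|^2I$. The identity block also obeys the lower bound in (14), because $|\theta|^2\le3\pi^2<30$.

Thus $\mathcal Z$ is injective. Its $2n$ columns lie in the range of $\mathcal C$, which has dimension $2n$, so they form a basis. □

## 6. The sparse nullspace free GEP and its iterative solver

**Theorem 4.** *Let $n_3\ge2$, let $\mathcal B$ be any positive diagonal matrix, and define*

$$\mathcal K=(\mathcal C^*\mathcal Z)^*\mathcal B^{-1}(\mathcal C^*\mathcal Z),\qquad\mathcal M=\mathcal Z^*\mathcal Z.\tag{16}$$

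*This is a real nullspace free local pencil of order $2n$, with radius bounded by an absolute constant. For $\theta\in\mathbb B\setminus\{0\}$, its eigenvalues are the positive eigenvalues of (1), with multiplicities. An eigenvector $y$ gives the eigenvector $E=\mathcal B^{-1}\mathcal C^*\mathcal Zy$ of (1). With an absolute constant $C$,*

$$\operatorname{cond}\mathcal M\le Cr^2|\theta|^{-2},\qquad\operatorname{cond}\mathcal K\le Cr^4|\theta|^{-4}\operatorname{cond}\mathcal B.$$

*Proof.* Products and adjoints of real local matrices are real and local.

The matrices $\mathcal B^{-1}\mathcal C^*\mathcal C$ and $\mathcal C\mathcal B^{-1}\mathcal C^*$ have the same nonzero eigenvalues, and their eigenvectors correspond under $E=\mathcal B^{-1}\mathcal C^*H$. The second matrix is positive definite on the range of $\mathcal C$ and vanishes on the orthogonal complement. By Theorem 3, the pencil (16) represents its restriction to that range. This identifies the eigenpairs.

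By the min-max principle, each eigenvalue is the corresponding vacuum eigenvalue times a factor between $1/\lambda_{\max}(\mathcal B)$ and $1/\lambda_{\min}(\mathcal B)$. The vacuum eigenvalues are the numbers $\sum_\ell|d_\ell|^2/\delta_\ell^2$, each taken twice. Exactly one of these numbers tends to zero with $\theta$, so the pencil is nullspace free.

By (3), $\hat\lambda_{2n}/\hat\lambda_1\le3\pi^2r^2|\theta|^{-2}\operatorname{cond}\mathcal B$. The two bounds now follow from (14) and from $\hat\lambda_1\mathcal M\le\mathcal K\le\hat\lambda_{2n}\mathcal M$. □

In (16), $\mathcal K$ is linear in $\mathcal B^{-1}$ and $\mathcal M$ does not depend on $\mathcal B$. So this method satisfies the assumptions of Theorems 1 and 2, and we obtain the sharp result.

**Corollary 1.** *Fix a Bravais lattice, a bound on $r$, and a radius $R$ at least that of (16). Let $h$ be small, and let $\mathbf k\ne0$ lie in the first Brillouin zone. Among the methods of radius $R$ that satisfy assumptions 1–3 of Theorem 1, the infimum of $\operatorname{cond}\mathcal M$ in vacuum lies between two positive constant multiples of $(h|\mathbf k|)^{-2}$.*

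The proof of Theorem 4 also gives $\lambda_{\min}(\mathcal K)\ge c|\theta|^4$ for each fixed grid and crystal. So the exponent in Theorem 2(b) is sharp.

The linear systems in inverse iteration can be preconditioned with the same bound as in [1]. Given $H$, form $(U',w_0,w_1)$ as in Sec. 5, and set

$$\mathcal YH=(u,w_1),\qquad u=(I_3\otimes L'^{-1})\big((D'\times)^*U'+D'w_0\big),$$

where $D'w_0=(D'_1w_0,D'_2w_0,D'_3w_0)$. By (15), $\mathcal Y\mathcal Z=I$.

Let $L=I_3\otimes\sum_\ell C_\ell^*C_\ell$, and let $\mathcal P=L^{-1}\mathcal C\mathcal C^*$, which is the orthogonal projector onto the range of $\mathcal C$. We have $\mathcal Z\mathcal Y\mathcal P=\mathcal P$, and hence $\mathcal P\mathcal Y^*\mathcal Z^*=\mathcal P$. Direct multiplication now shows that the vacuum matrix $\mathcal K_0=\mathcal Z^*L\mathcal Z$ has the inverse

$$\mathcal K_0^{-1}=\mathcal YL^{-1}\mathcal P\mathcal Y^*.$$

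From (16), $\operatorname{cond}(\mathcal K_0^{-1}\mathcal K)\le\operatorname{cond}\mathcal B$. Applying $\mathcal K_0^{-1}$ takes a fixed number of scalar Poisson solves, each of which costs $O(n\log n)$ by the FFT algorithms of [1].

## 7. Translation invariant bases

The basis of [1] is built one Fourier mode at a time, and its direct sparse analogue would use the same two stencils at every grid point. Our basis treats neighboring layers differently. The next theorem shows that some loss of translation invariance is necessary.

**Theorem 5.** *Let $Z$ be a local matrix of radius $R$, with two columns per grid point and a stencil invariant under all of $\mathbb Z^3$. Suppose that $R\rho\le1/2$, and that the columns form a basis of the range of $\mathcal C$ for all $\theta\notin\mathbb P^\circ$. Then there is a line through the origin on which*

$$\operatorname{cond}(Z^*Z)\ge(R|\theta|)^{-4}\qquad(\theta\in\mathbb B\setminus\{0\}).$$

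*Conversely, there is a real translation invariant basis of bounded radius with $\operatorname{cond}(Z^*Z)\le Cr^2|\theta|^{-4}$ for all $\theta\in\mathbb B\setminus\{0\}$.*

*Proof.* The matrix $Z$ acts on the frequency $\vartheta$ through a $3\times2$ trigonometric polynomial $Z(\vartheta)$. By (3),

$$(d_1/\delta_1,d_2/\delta_2,d_3/\delta_3)\,Z(\vartheta)=0.$$

Expand this identity at the origin in the variables $q_\ell=\vartheta_\ell/\delta_\ell$. The first order terms give $Z(0)=0$. The second order terms show that the linear part of each column is a skew-symmetric matrix applied to $q$. So the linear parts are $q\times b_1$ and $q\times b_2$, with $b_1,b_2\in\mathbb C^3$.

There is a unit vector $v\in\mathbb C^2$ for which $v_1b_1+v_2b_2$ is real, because this imposes three real linear conditions on four real unknowns. Choose a real line of vectors $q$ that contains this vector. On that line $Z(\vartheta)v$ vanishes to second order. With $\zeta=\max_\vartheta\|Z(\vartheta)\|$, Bernstein's inequality gives

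$$|Z(\theta)v|\le\tfrac12\zeta R^2|\theta|^2$$

there. It also gives $\|Z(\vartheta)\|\ge\zeta(1-R\rho)\ge\zeta/2$ at the point of $\theta+\mathbb P^\circ$ nearest to a maximizer. The lower bound follows.

For the converse, take the symbol $\operatorname{diag}(\delta)\,X$, where

$$X=\big(\,d\times x_1\quad d\times x_2\,\big),\qquad x_1=(1,0,\bar d_1)^\top,\quad x_2=(0,1,\bar d_2)^\top.$$

Its stencil is real, and its columns lie in the range of $\mathcal C$. The cross product of the two columns of $X$ is

$$\big(d\cdot(x_1\times x_2)\big)d=-\big(|d_1|^2+|d_2|^2-d_3\big)d.$$

Since $-\operatorname{Re}d_3=|d_3|^2/2$, the product of the two singular values of $X$ is at least $|d|^3/2$. The larger one is at most $3|d|$, so the smaller one is at least $|d|^2/6$. Now apply (3). □

## 8. Conclusion

The nullspace of Yee's scheme can be removed exactly without losing sparsity, in all 14 Bravais lattices and at every nonzero wave vector of the Brillouin zone, on any grid with at least two layers. For bounded aspect ratio the resulting mass matrix has condition number of order $(h|\mathbf k|)^{-2}$. No consistent nullspace free local pencil of bounded radius that is differentiable in the permittivity has a better order in vacuum. For real pencils that match the two lowest bands to third order, a single crystal forces the same bound. In this sense the identity mass matrix of the NFSEP in [1] requires a nonlocal formulation.

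The lower bounds do not cover non-Hermitian pencils, or stencils that change with $\mathbf k$. Optimality in $h$ is proved for the mass matrix only. We have made no numerical comparison of (16) with the FFT-based solver.
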